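\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\xt}{\tilde{x}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\LARGE \bf On the Price of Causality in Event Triggered Tracking for Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare event triggered tracking controllers with the best piecewise constant input chosen with knowledge of the whole reference. The plant is nonlinear, need not be affine in the input, and has a compact input set. The reference is a bounded trajectory of the plant. Suppose that, in hindsight, $N$ updates per unit time achieve tracking error $\eps$. Assuming an exponentially tracking feedback and non-redundant inputs, we give a causal controller with update rate $N$ and ultimate bound $\eps\sqrt{N}$, up to logarithmic factors. The square root is unavoidable if the reference can use a curved arc on the boundary of the convex hull of the velocity set. On a fixed short horizon, the best error of a deterministic causal controller with about $N$ updates is then $\min\{\eps\sqrt{N},1/N\}$, up to logarithmic factors. For such plants, keeping the error within any fixed multiple of $\eps$ costs at least a factor of order $\eps^{-1/2}$ in updates, in the worst case. On the same horizon, a second controller attains this factor, up to logarithms, for smooth control-affine plants with independent inputs and a Euclidean input bound. For a particular convex input set the factor is $1/\eps$, the same as for periodic sampling.
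\end{abstract}

\section{Introduction}

Event based control is meant to save control updates. Its theory, however, mostly certifies that a given triggering rule preserves stability and that its updates do not accumulate. Such results leave open how many updates a task requires, and how close to that number any rule can come. The question is particularly natural in trajectory tracking. Some references are much easier to follow than others, and the controller learns which one it faces only as time passes.

Building on \cite{tabuada}, Tallapragada and Chopra \cite{tc} designed event triggered tracking controllers for plants $\dot x=f(x,u)$ with no affine structure. They proved uniform ultimate boundedness and a positive minimum inter-execution time, and observed that their estimate of this time is very conservative. Later designs treat mobile robots \cite{postoyan}, richer hold functions \cite{rajan} and unknown dynamics \cite{schaa}, with guarantees of a similar kind. Other works compare event based and periodic sampling under noise \cite{astrom}, bound the required bit rate \cite{khojasteh}, or compare a control cost with its optimum in hindsight \cite{goel}. The closest precedent for our question is due to Yi and Zhang \cite{yi}. They compare the number of messages needed to keep a remote copy of a signal accurate with the offline minimum, and obtain logarithmic ratios; see also \cite{eppstein,usami}. In those problems the copy can be reset. The state of a plant must instead be steered with the velocities that are available.

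The \textbf{main contribution} of this paper is to determine what this difference costs. Suppose that a reference generated by the plant could be tracked in hindsight with error $\eps$ and $N$ updates per unit time. We prove three results.

First, suppose that the plant has an exponentially tracking feedback and non-redundant inputs. Then a causal controller, which does not know $N$, achieves update rate $N$ and ultimate bound $\eps\sqrt N$, up to logarithmic factors. The compact input set need not be convex or connected.

Second, suppose that the reference can use a curved arc on the boundary of the convex hull of the velocity set. Then, for large $N$, any deterministic causal controller that guarantees error $\rho\le c\min\{\eps\sqrt N,1/N\}$ needs at least $c\sqrt{N/\rho}$ updates on a fixed short horizon. The loss $\sqrt N$ is therefore necessary. Moreover, error $O(\eps)$ can require order $\eps^{-1/2}$ updates on a reference for which a bounded number suffices in hindsight. This already happens for $\dot x=-x+u$ in the plane with $\norm{u}\le1$.

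Third, on the same horizon, the ratio $\eps^{-1/2}$ is attained up to logarithmic factors for smooth control-affine plants with independent inputs and a Euclidean input bound. We are not aware of earlier matching bounds of this type for constrained or non-affine plants.

Several ingredients are classical. Holding an input that minimizes a Lyapunov derivative goes back to extremal aiming \cite{ks,clss}, and norm penalties are a standard way to make control sparse \cite{nagahara}. The accumulation of sideways errors behind the lower bound appears in Besicovitch's solution of the lion and man problem \cite{littlewood} and in vector balancing games \cite{spencer}. An integral of the hold error, which our second controller regulates, is also used in \cite{schaa}.

Section \ref{sec:prob} formulates the problem. Section \ref{sec:trig} gives the main assumptions and the triggering condition. The three results are proved in Section \ref{sec:main}. Section \ref{sec:ex} contains examples, and Section \ref{sec:conc} concludes.

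\section{Problem statement and notation}
\label{sec:prob}

The plant and the reference system are
\begin{align}
&\dot x=f(x,u), \quad x\in\mathbb{R}^n,\ u\in U, \label{eq:plant}\\
&\dot x_d=f(x_d,v), \quad v\in U_0, \quad \norm{x_d}\le d, \label{eq:ref}
\end{align}
on a finite or infinite horizon $[0,T]$. Here $U_0\subset U\subset\mathbb{R}^m$ are compact, $f$ is Lipschitz on compact sets, and $v$ is measurable. Norms are Euclidean. The tracking error is $\xt\triangleq x-x_d$.

A \emph{causal controller} is a deterministic rule that produces a piecewise constant input $u$, in such a way that $u$ on $[0,s)$ depends only on the initial states and on $v$ restricted to $[0,s)$. Each constant piece of $u$ counts as one update. There is no restriction on memory or computation.

A reference is \emph{$(N,\eps)$-trackable} if \eqref{eq:plant} has a solution $x^*$ with $\norm{x^*-x_d}\le\eps$ on $[0,T]$, whose input $u^*$ takes values in $U_0$ and consists of at most $N$ constant pieces on every time interval of length at most one. We call $(x^*,u^*)$ a \emph{witness}. It may depend on the entire reference and is not available to the controller. We write
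\begin{equation*}
M\triangleq N\log\Big(2+\frac{1}{N\eps}\Big).
\end{equation*}

Some results concern the following \emph{short horizon setting}. We fix $x(0)=x_d(0)=x_0$, a closed ball $X_0\subset\{\norm{x}\le d\}$ and $T\in(0,1]$ such that all solutions of \eqref{eq:plant} from $x_0$ remain in $X_0$ on $[0,T]$.

The letters $C$ and $c$ denote positive constants that may change from line to line. They depend on the data in the assumptions, and on $T$ in the short horizon setting. They do not depend on $N$, $\eps$, the required accuracy $\rho$ or the reference. Throughout, $\eps$ is smaller than a constant of the same kind.

\section{Event-triggering condition for prediction based trajectory tracking control}
\label{sec:trig}

Fix $R>0$ and let $X=\{x:\norm{x}\le d+R+1\}$. The \textbf{main assumptions} are as follows.
\begin{itemize}
\item[\textbf{(A1)}] There are a function $V:\mathbb{R}^n\to\mathbb{R}$ with locally Lipschitz gradient, a feedback $\gamma$ with values in $U$, and $a_1,\ldots,a_4>0$ such that, for $\norm{z}\le R$, $\norm{y}\le d+1$ and $w\in U_0$,
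\begin{align*}
&a_1\norm{z}^2\le V(z)\le a_2\norm{z}^2, \qquad \norm{\gamma(z,y,w)-w}\le a_4\norm{z},\\
&\nabla V(z)^T\big[f(y+z,\gamma(z,y,w))-f(y,w)\big]\le-a_3\norm{z}^2 .
\end{align*}
\item[\textbf{(A2)}] There is $L\ge1$ such that, for $x,y\in X$ and $u,w\in U$,
\begin{align*}
&\norm{f(x,u)-f(x,w)}\ge L^{-1}\norm{u-w},\\
&\norm{f(x,u)-f(x,w)-f(y,u)+f(y,w)}\le L\norm{x-y}\,\norm{u-w}.
\end{align*}
\end{itemize}
We enlarge $L$ so that it also bounds $\norm{f}$ and the Lipschitz constant of $f$ on $X\times U$.

Assumption (A1) is an exponential version, on a bounded region, of the tracking assumption in \cite{tc}. Assumption (A2), which \cite{tc} does not make, says that the inputs are not redundant. It holds for $f=f_0(x)+g(x)u$ with any compact $U$, if $g$ is Lipschitz and has full column rank on $X$. A continuous input nonlinearity $\varphi(u)$ is covered by replacing $U$ with $\varphi(U)$. By compactness, (A2) also holds if $f$ is $C^2$, each $f(x,\cdot)$ is injective on $U$, and $\partial f/\partial u$ has full column rank on $X\times U$.

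The controller uses a prediction of the unknown input $u^*$. For an interval $I=[s,t]$ and $w\in U$, let
\begin{equation*}
E(I,w)\triangleq x_d(t)-x_d(s)-\int_I f(x_d,w).
\end{equation*}
Time is divided into \emph{stages} $I_l=[s_l,s_{l+1}]$, each with a prediction $\hat u_l$ and a planned length $h_l$. Put $\tau_0=1/(2L^3)$, $s_0=0$ and $h_0=\eps$, and take any $\hat u_0\in U$. Then set
\begin{align}
&s_{l+1}=\min\big\{t\ge s_l:\ t=s_l+h_l \ \text{ or }\ \norm{E([s_l,t],\hat u_l)}=30L^2\eps\big\},\notag\\
&\hat u_{l+1}\in\argmin_{w\in U}\norm{E(I_l,w)}, \qquad h_{l+1}=\min\{2|I_l|,\tau_0\}. \label{eq:pred}
\end{align}
Write $\hat u(t)=\hat u_l$ on $[s_l,s_{l+1})$.

An input far from the prediction may reduce $V$ quickly, but it also moves the error quickly and so forces early updates. We therefore penalize its distance from the prediction. With $t_0=0$ and $p_i=\nabla V(\xt(t_i))$, the control law and the \textbf{triggering condition} are
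\begin{align}
&u(t)=u_i\in\argmin_{w\in U}\big\{p_i^Tf(x(t_i),w)+A\eps\norm{w-\hat u(t_i)}\big\}, \quad t\in[t_i,t_{i+1}), \label{eq:law}\\
&t_{i+1}=\min\big\{t\ge t_i+\eps:\ \norm{\xt(t)-\xt(t_i)}\ge3\eps,\ \text{ or }\ (t-t_i)\norm{p_i}\ge\eps,\ \text{ or some } s_l\in(t_i,t]\big\}. \label{eq:trig}
\end{align}
The constant $A$ is chosen in Theorem \ref{thm:upper}, and ties are broken by any fixed rule. The inter-execution times are at least $\eps$ by construction.

\section{Tracking error and number of control updates}
\label{sec:main}

We begin by showing that the prediction changes rarely and is close in the mean to the input of every witness.

\begin{lemma}
\label{lem:pred}
Suppose that (A2) holds. For every reference, $\eps\le h_l\le\tau_0$, $\sum_l h_l\le2T+\eps$, and
\begin{equation}
\norm{E(I,\hat u_l)}\le60L^2\eps \quad\text{for all intervals } I\subset I_l. \label{eq:stage}
\end{equation}
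If the reference is $(N,\eps)$-trackable with witness $(x^*,u^*)$, then every interval $W$ of length at most one meets at most $CM$ stages, and $\int_W\norm{u^*-\hat u}\le C\eps M$.
\end{lemma}

\begin{IEEEproof}
The quantity $\norm{E([s_l,t],\hat u_l)}$ grows at rate at most $2L$. By induction, every completed stage has length at least $\eps$. The first assertions now follow from \eqref{eq:pred} and the additivity of $E$ in $I$.

Let $|I|\le\tau_0$. On $I$ the state $x_d$ moves by at most $L\tau_0$. By (A2), the vector $f(x_d,u)-f(x_d,w)$ therefore varies by at most $\norm{u-w}/(2L)$, and
\begin{equation}
\frac{|I|}{2L}\norm{u-w}\le\norm{E(I,u)-E(I,w)}\le L|I|\,\norm{u-w}. \label{eq:bilip}
\end{equation}
If $u^*\equiv w$ on $I$, comparison with $x^*$ gives
\begin{equation}
\norm{E(I,w)}\le2\eps+L\tau_0\eps\le3\eps. \label{eq:fit}
\end{equation}

Suppose that $u^*\equiv w$ on $I_{l-1}\cup I_l$. By minimality, $\norm{E(I_{l-1},\hat u_l)}\le3\eps$. Then \eqref{eq:bilip} gives $|I_{l-1}|\,\norm{\hat u_l-w}\le12L\eps$. Since $h_l\le2|I_{l-1}|$, for $t\in I_l$ we have
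\begin{equation*}
\norm{E([s_l,t],\hat u_l)}\le3\eps+24L^2\eps<30L^2\eps.
\end{equation*}
So stage $l$ runs for its planned length. Within a constant piece of $u^*$, the stage lengths thus double until they reach $\tau_0$. A piece of length $\ell$ contains at most $\log_2(1+\ell/\eps)+\ell/\tau_0$ completed stages. There are at most $N$ pieces in $W$, and at most $2N+2$ stages contain an endpoint of a piece. Concavity of the logarithm gives the bound $CM$.

Finally, $W$ splits into at most $CM$ intervals $I$, each contained in one stage and one piece. On each of them, \eqref{eq:stage}--\eqref{eq:fit} give $|I|\,\norm{u^*-\hat u}\le C\eps$.
\end{IEEEproof}

The first main result bounds both the error and the number of updates. Its constants do not depend on the horizon.

\begin{theorem}
\label{thm:upper}
Suppose that (A1) and (A2) hold. There are constants $A,C,\mu>0$ with the following property. For every $N$, every $(N,\eps)$-trackable reference and every $\norm{\xt(0)}\le\frac R2\sqrt{a_1/a_2}$, the controller \eqref{eq:pred}--\eqref{eq:trig} ensures
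\begin{equation*}
\norm{\xt(t)}\le C\mathrm{e}^{-\mu t}\norm{\xt(0)}+C\eps\sqrt M ,
\end{equation*}
and it makes at most $C(1+t)M+C\norm{\xt(0)}^2/\eps^2$ updates in $[0,t]$.
\end{theorem}

\begin{IEEEproof}
We evaluate $V$ at the deviation from a witness, $z=x-x^*$, which satisfies $\norm{z-\xt}\le\eps$. Let $\bar u(t)=\hat u(t_i)$ on $[t_i,t_{i+1})$. By \eqref{eq:trig}, $\bar u=\hat u$ outside the intervals $[s_l,s_l+\eps]$. Lemma \ref{lem:pred} therefore gives
\begin{equation}
\int_W\norm{u^*-\bar u}\le C\eps M \quad\text{whenever } |W|\le1. \label{eq:mean}
\end{equation}

We work first on the maximal interval on which $\norm{z}\le R$. There $x\in X$ and the $p_i$ are bounded. On $[t_i,t_{i+1}]$, condition \eqref{eq:trig} implies $\norm{\xt-\xt(t_i)}\le C\eps$ and $(t-t_i)\norm{p_i}\le C\eps$. Hence
\begin{equation}
\norm{\nabla V(z)-p_i}\le C\eps, \qquad \norm{p_i}\,\norm{x-x(t_i)}\le C\eps. \label{eq:frozen}
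\end{equation}
By \eqref{eq:frozen} and (A2), there is a constant $C_0$, independent of $A$, such that for all $w\in U$
\begin{equation*}
\nabla V(z)^T[f(x,u_i)-f(x,w)]\le p_i^T[f(x(t_i),u_i)-f(x(t_i),w)]+C_0\eps\norm{u_i-w}.
\end{equation*}
Choose $A=2C_0$. By \eqref{eq:law}, the first term on the right is at most $2C_0\eps(\norm{w-\bar u}-\norm{u_i-\bar u})$. The triangle inequality gives
\begin{equation*}
\nabla V(z)^T[f(x,u_i)-f(x,w)]\le3C_0\eps\norm{w-\bar u}-C_0\eps\norm{u_i-\bar u}.
\end{equation*}
Take $w=\gamma(z,x^*,u^*)$, so that $\norm{w-\bar u}\le a_4\norm{z}+\norm{u^*-\bar u}$. Assumption (A1) and Young's inequality yield
\begin{equation}
\frac{\mathrm{d}}{\mathrm{d}t}V(z)\le-\frac{a_3}{2}\norm{z}^2-C_0\eps\norm{u-\bar u}+3C_0\eps\norm{u^*-\bar u}+C\eps^2. \label{eq:diss}
\end{equation}

Let $\mu=a_3/(4a_2)$. Since $U$ is bounded, \eqref{eq:diss} gives $\dot V\le-2\mu V+C\eps$. For small $\eps$ we have $V(z(0))\le a_1R^2/2$, so $\norm{z}$ never reaches $R$. Thus \eqref{eq:diss} holds on the whole horizon. Combining it with \eqref{eq:mean} on consecutive unit intervals gives $V(z(t))\le\mathrm{e}^{-2\mu t}V(z(0))+C\eps^2M$. This proves the error bound.

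Integrating \eqref{eq:diss} and using \eqref{eq:mean} also gives
\begin{equation}
\int_0^t\big(\norm{z}^2+\eps\norm{u-u^*}\big)\le C\norm{\xt(0)}^2+C\eps^2(1+t)M. \label{eq:budget}
\end{equation}
By Lemma \ref{lem:pred}, the third condition in \eqref{eq:trig} causes at most $C(1+t)M$ updates. We claim that every interval ended by one of the other two conditions satisfies
\begin{equation}
\eps\le C\int_{t_i}^{t_{i+1}}\big(\eps+\norm{z}+\norm{u-u^*}\big). \label{eq:charge}
\end{equation}
Under the first condition, $\norm{z(t_{i+1})-z(t_i)}\ge\eps$, while $\norm{\dot z}\le L\norm{z}+L\norm{u-u^*}$. Under the second, \eqref{eq:charge} follows from $\norm{p_i}\le C(\norm{z}+\eps)$, a consequence of \eqref{eq:frozen}. Now sum \eqref{eq:charge} over $i$, use $\norm{z}\le\eps+\norm{z}^2/\eps$, and apply \eqref{eq:budget}.
\end{IEEEproof}

The next result shows that the factor $\sqrt N$ is not a defect of this design. It applies when the reference can use a family of extreme velocities whose supporting hyperplane rotates.
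\begin{itemize}
\item[\textbf{(A3)}] There are a curve $\omega:[-1,1]\to U_0$, a $C^2$ map $\nu:X_0\times[-1,1]\to\mathbb{R}^n$ and $\kappa>0$ such that $F(x,a)\triangleq f(x,\omega(a))$ is $C^3$ and, on $X_0\times[-1,1]$,
\begin{equation*}
\nu(x,a)^Tf(x,u)\le\nu(x,a)^TF(x,a)\ \text{ for all } u\in U, \qquad \partial_a\nu^T\partial_aF\ge\kappa .
\end{equation*}
\end{itemize}

\begin{theorem}
\label{thm:lower}
Consider the short horizon setting and suppose that (A3) holds. There are constants $c_0,N_0>0$ with the following property. Let $N\ge N_0$ and $0<\rho\le c_0\min\{\eps\sqrt N,1/N\}$. If a causal controller keeps $\norm{\xt}\le\rho$ on $[0,T]$ for all $(N,\eps)$-trackable references, then it makes at least $c_0\sqrt{N/\rho}$ updates on one of them.
\end{theorem}

\begin{IEEEproof}
The reference will oscillate slightly along the curve $\omega$. Whenever the controller fails to follow an oscillation, the reference turns, converting the sideways error into a lag that cannot be recovered.

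Constants $B$, $K_1$, $K_2\ge1$, $N_0$ and $c_0$ will be chosen in this order. Put
\begin{equation*}
k=\Big\lfloor\frac{N-1}{4}\Big\rfloor,\quad \eta=\frac{K_2\rho}{\sqrt k},\quad \theta=\sqrt\rho,\quad \tau=\frac\eta\theta,\quad \beta=\frac{\eta}{K_1\rho},\quad P=\Big\lfloor\frac{T}{2k\tau}\Big\rfloor=\Big\lfloor\frac{T}{2K_2\sqrt{k\rho}}\Big\rfloor .
\end{equation*}
For large $N_0$ and small $c_0$ we have $P\ge1$, $\beta\le1/4$ and $\theta\le P\theta\le k^{-1/2}\le1/4$. With $D=x_d-x$, define
\begin{equation*}
Y=\nu(x_d,a)^TD-B\rho a^2, \qquad Z=\partial_aY=\partial_a\nu(x_d,a)^TD-2B\rho a .
\end{equation*}

\emph{Step 1: the reference.} Start with $a=0$ and play $k$ rounds. During a round, $v$ equals $\omega(a+\theta)$ and $\omega(a-\theta)$ alternately, on slots of length $\tau$. Inspect $Z$ at the start of the round and after each slot. If $|Z|\ge\kappa\eta/8$, the round ends at once with a \emph{turn}, which replaces $a$ by $a+\beta\operatorname{sign}Z$. If $2P$ slots pass without a turn, the round ends and is called \emph{quiet}. After the last round, or as soon as $|a|>1/4$, hold $v=\omega(a)$ until time $T$. The rounds take at most $2kP\tau\le T$ time. The construction is well defined because the controller is causal.

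\emph{Step 2: the reference is $(N,\eps)$-trackable.} A round consists of $j\le P$ pairs of slots and possibly one unpaired slot. If $j\ge1$, then during the pairs let $u^*$ equal $\omega(a+j\theta)$ for time $\tau/j$, then $\omega(a-j\theta)$ for time $\tau/j$, and then $\omega(a)$. At all other times let $u^*=v$. This input has at most $4k+1\le N$ pieces.

During the pairs write $v=\omega(a+b)$ and $u^*=\omega(a+b_*)$. Over this period,
\begin{equation*}
\int b=\int b_*=0,\qquad \int b^2=\int b_*^2=2\eta j\theta,\qquad \int\big(|b|^3+|b_*|^3\big)\le4\eta(j\theta)^2\le\frac{4\eta}{k}.
\end{equation*}
The running integrals of $b_*-b$ and $b_*^2-b^2$ are bounded by $2\eta$ and vanish at the end of the period. Taylor's formula gives
\begin{equation*}
f(x_d,u^*)-f(x_d,v)=\partial_aF(x_d,a)(b_*-b)+\tfrac12\partial_a^2F(x_d,a)(b_*^2-b^2)+O(|b|^3+|b_*|^3).
\end{equation*}
Both coefficients are Lipschitz in time. Integrating by parts, a whole round of duration $s$ contributes at most $C\eta(s+1/k)$ to the integral of the left side, and an initial part of a round at most $C\eta$. Hence $\norm{\int_0^t[f(x_d,u^*)-f(x_d,v)]}\le C\eta$ for all $t$. With $x^*(0)=x_0$, Gronwall's inequality gives $\norm{x^*-x_d}\le C\eta$. This is at most $\eps$ for small $c_0$, since $\rho\le c_0\eps\sqrt N$. By hypothesis, the controller therefore keeps $\norm{D}\le\rho$.

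\emph{Step 3: at least half of the rounds are quiet.} By (A3), the function $a'\mapsto\nu(x_d,a)^TF(x_d,a')$ has an interior maximum at $a'=a$. Thus, with $\nu=\nu(x_d,a)$,
\begin{equation*}
\nu^TF(x_d,a\pm\theta)\ge\nu^TF(x_d,a)-C\theta^2, \qquad \nu^Tf(x,u)\le\nu^TF(x_d,a)+C\rho .
\end{equation*}
Since $\theta^2=\rho$, there is a constant $C_1$, independent of $B$, $K_1$ and $K_2$, such that
\begin{equation*}
\dot Y\ge-C_1\rho\ \text{ during slots},\qquad Y\le C_1\rho-B\rho a^2,\qquad |\partial_a^2Y|\le(C_1+2B)\rho .
\end{equation*}
Take $B=32C_1$ and $K_1=8(C_1+2B)/\kappa$. A turn increases $Y$ by at least
\begin{equation*}
\frac{\beta\kappa\eta}{8}-\frac{(C_1+2B)\rho\beta^2}{2}=\frac{\beta\kappa\eta}{16}=\frac{\kappa K_2^2\rho}{16K_1k}.
\end{equation*}
Initially $Y=0$. After $j$ turns we therefore have
\begin{equation*}
\frac{\kappa K_2^2}{16K_1}\,\frac jk+Ba^2\le2C_1 .
\end{equation*}
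So $|a|\le1/4$ throughout, and all $k$ rounds are played. For large $K_2$ we also obtain $j\le k/2$.

\emph{Step 4: a quiet round forces $P$ updates.} Suppose that $u$ is constant on a pair of slots $(s,s+2\tau)$. Freeze $x$ and $x_d$ at time $s$ in the arguments of $f$ and $\partial_a\nu$. The contributions of $u$ from the two slots cancel, and
\begin{align*}
2Z(s+\tau)-Z(s)-Z(s+2\tau)&=\tau\,\partial_a\nu^T\big[F(x_d(s),a+\theta)-F(x_d(s),a-\theta)\big]+O(\tau^2+\rho\tau)\\
&\ge\eta\Big(2\kappa-C\sqrt\rho-\frac{CK_2}{\sqrt k}\Big)\ge\kappa\eta
\end{align*}
for large $N_0$ and small $c_0$. In a quiet round the left side is less than $\kappa\eta/2$. Each of its $P$ pairs must therefore contain an update. The total number of updates is at least $kP/2\ge\frac{T}{8K_2}\sqrt{k/\rho}$.
\end{IEEEproof}

Taking $\rho$ to be a fixed multiple of $\eps$ and $N$ a large constant gives a lower bound of order $\eps^{-1/2}$. The last theorem matches this exponent for a standard class of constrained plants.
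\begin{itemize}
\item[\textbf{(A4)}] $f(x,u)=f_0(x)+g(x)u$, where $f_0$ and $g$ are $C^3$, $g$ has full column rank on $X$, and $m\ge2$. The set $U=U_0$ contains the unit sphere and is contained in the closed unit ball.
\end{itemize}
This covers Euclidean saturation and steering at constant input magnitude. It implies (A2). It also implies (A3), with $\omega(a)=(\cos a,\sin a,0,\ldots,0)^T$, $\nu=g(g^Tg)^{-1}\omega(a)$ and $\kappa=1$.

\begin{theorem}
\label{thm:ball}
Consider the short horizon setting and suppose that (A4) holds. There is a causal controller that keeps $\norm{\xt}\le C\eps$ for every reference and that, for every $N$, makes at most $CN\eps^{-1/2}\log^4(1/\eps)$ updates on each $(N,\eps)$-trackable reference.
\end{theorem}

\begin{IEEEproof}
Let $q(t)=\int_0^t(v-u)$. Then $\xt(t)=\int_0^t[f(x,u)-f(x_d,u)]-\int_0^tg(x_d)\dot q$. Integration by parts and Gronwall's inequality give $\norm{\xt}\le C\sup\norm{q}$, so it suffices to keep $q$ small.

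We use the stages \eqref{eq:pred}. Here $E(I,\hat u_l)=\int_Ig(x_d)(v-\hat u_l)$, and $g(x_d)$ has a left inverse that is Lipschitz in time. By \eqref{eq:stage} and integration by parts, there is $r=C\eps\ge\eps$ such that
\begin{equation}
\Big\lVert\int_I(v-\hat u_l)\Big\rVert\le r \quad\text{for all intervals } I\subset I_l. \label{eq:tube}
\end{equation}

\emph{Step 1: the controller.} Put $\Lambda=2\log(1/\eps)\ge2$. Fix a stage and write $h=h_l$. Choose a unit vector $b$ with $\hat u_l\in\mathbb{R}b$, and let $q_\perp=q-(b^Tq)b$. For $\lambda>0$ define
\begin{equation*}
\psi_\lambda(s)=\min\{1,\mathrm{e}^{s/\lambda-\Lambda}\},\qquad \Phi_\lambda(q)=\tfrac12(b^Tq)^2+\int_0^{\norm{q_\perp}}s\,\psi_\lambda(s)\,\mathrm{d}s .
\end{equation*}
This is the function $\norm{q}^2/2$, flattened near the axis $\mathbb{R}b$. It is non-increasing in $\lambda$, its gradient is $(b^Tq)b+\psi_\lambda(\norm{q_\perp})q_\perp$, and
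\begin{equation}
0\le\tfrac12\norm{q}^2-\Phi_\lambda(q)\le\tfrac12(\lambda\Lambda)^2,\qquad \norm{\nabla\Phi_\lambda(q)-q}\le\lambda\Lambda. \label{eq:phi}
\end{equation}

The stage starts with $\lambda=\lambda_0\triangleq r\sqrt h/(8\Lambda)$ and is divided into \emph{legs}. Let $q^0$ be the value of $q$ at the start of a leg, and let $\psi^0=\psi_\lambda(\norm{q^0_\perp})$.
\begin{itemize}
\item If $\norm{q^0}<r$, hold $u=\hat u_l$ for the rest of the stage.
\item Otherwise, sample and hold $u=\nabla\Phi_\lambda(q)/\norm{\nabla\Phi_\lambda(q)}$ with period $\delta=r/(28\Lambda\psi^0)$. The leg is completed when $\norm{q-q^0}=\lambda/2$.
\item After each \emph{batch} of $n_0=\lceil8\Lambda\sqrt{h/r}\,\rceil$ completed legs, double $\lambda$ if $2\lambda\Lambda\le r/8$.
\end{itemize}
The end of the stage interrupts the current leg. We always have $\lambda\Lambda\le r/8$, and hence $\lambda\le r/16$. A completed leg lasts at least $\lambda_0/4$, so the controller is well defined.

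\emph{Step 2: decrease of $\Phi_\lambda$.} Consider a leg with $\norm{q^0}\ge r$. On the ball $\norm{q-q^0}\le\lambda/2$ we have $\psi^0/2\le\psi_\lambda(\norm{q_\perp})\le2\psi^0$. Since $s\psi_\lambda'(s)\le\Lambda\psi_\lambda(s)$ almost everywhere, the map $q\mapsto\psi_\lambda(\norm{q_\perp})q_\perp$ has Lipschitz constant at most $2(1+\Lambda)\psi^0\le3\Lambda\psi^0$ on this ball.

Consider one hold, starting at $q^1$, and put $p=\nabla\Phi_\lambda(q^1)$. By \eqref{eq:phi}, $\norm{p}\ge3r/4$ and $\norm{q^1}\le2\norm{p}$. At any time in the hold let $\Delta=q-q^1$ and $G=-u^T\Delta$. Since $\norm{v}\le1=\norm{u}$,
\begin{equation*}
\lambda\ge G=\int(1-u^Tv)\ge\frac12\int\norm{\dot q}^2\ge\frac{\norm{\Delta}^2}{2\delta}.
\end{equation*}
The sine of the angle between $b$ and $u$ is $\psi_\lambda(\norm{q^1_\perp})\norm{q^1_\perp}/\norm{p}\le\min\{1,4\psi^0\}$. Hence $\frac12(b^T\Delta)^2\le G^2+4\psi^0\norm{\Delta}^2$. Taylor's formula now gives
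\begin{align}
\Phi_\lambda(q)-\Phi_\lambda(q^1)&\le-\norm{p}G+G^2+\big(4+\tfrac32\Lambda\big)\psi^0\norm{\Delta}^2\notag\\
&\le G\Big(-\frac{3r}4+\frac r{16}+7\Lambda\psi^0\delta\Big)\le-\frac r8\int\norm{\dot q}^2. \label{eq:dec}
\end{align}
A completed leg of duration $s$ has $\int\norm{\dot q}^2\ge\lambda^2/(4s)$. The durations in a batch sum to at most $h$. By the Cauchy--Schwarz inequality, a batch lowers $\Phi_\lambda$ by at least
\begin{equation}
\frac{r\lambda^2n_0^2}{32h}\ge2(\lambda\Lambda)^2. \label{eq:batch}
\end{equation}

\emph{Step 3: the error.} Until the controller switches to $\hat u_l$, neither the flow nor a doubling of $\lambda$ increases $\Phi_\lambda(q)$. While $\lambda=\lambda_0$, \eqref{eq:phi} therefore gives $\norm{q}^2\le\norm{q(s_l)}^2+r^2h/64$. If $\lambda>\lambda_0$, the batch preceding the last doubling lowered the potential by at least $\frac12(\lambda\Lambda)^2$, so $\norm{q}\le\norm{q(s_l)}$. After a switch to $\hat u_l$, \eqref{eq:tube} gives $\norm{q}\le2r$. Thus, throughout stage $l$,
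\begin{equation*}
\norm{q}^2\le\max\big\{4r^2,\ \norm{q(s_l)}^2+r^2h_l/64\big\}.
\end{equation*}
Since $\sum_lh_l\le3$, we conclude that $\norm{q}\le3r$ on $[0,T]$.

\emph{Step 4: the number of updates.} Consider a leg with $\norm{q^0}\ge r$. If $\norm{q^0_\perp}<\lambda$, then $\psi^0\le\mathrm{e}\,\eps^2$. For small $\eps$ this gives $\delta>1$, so the leg has one update.

Otherwise let $e=q^0_\perp/\norm{q^0_\perp}$. During the leg $e^Tq\ge\lambda/2$ and $\norm{\nabla\Phi_\lambda(q)}\le3r$, so $e^Tu\ge\psi^0\lambda/(12r)$. On the other hand, $e^T\hat u_l=0$, and \eqref{eq:tube} gives
\begin{equation*}
\int e^Tu=\int e^T(v-\hat u_l)-e^T(q-q^0)\le2r .
\end{equation*}
The leg therefore lasts at most $24r^2/(\psi^0\lambda)$. In both cases it has at most $C\Lambda r/\lambda$ updates.

A value of $\lambda$ that can be doubled is used for at most one batch. If it cannot be doubled, then $\lambda\Lambda>r/16$, and \eqref{eq:batch} with $0\le\Phi_\lambda\le9r^2/2$ bounds the number of batches by an absolute constant. Summing over $\lambda=2^j\lambda_0$ and using $h\ge\eps$, the stage has at most
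\begin{equation*}
1+Cn_0\Lambda r/\lambda_0\le C\Lambda^3\eps^{-1/2}
\end{equation*}
updates. By Lemma \ref{lem:pred} there are at most $CN\Lambda$ stages.
\end{IEEEproof}

Together, the theorems determine the price of causality up to logarithmic factors, whether it is paid in accuracy or in updates.

\begin{corollary}
\label{cor:price}
Consider the short horizon setting.

(i) Suppose that (A1)--(A3) hold, fix a sufficiently large constant $C_*$, and let $N\ge N_0$. Let $\rho^*$ be the infimum of the errors that a causal controller can guarantee on all $(N,\eps)$-trackable references with at most $C_*N\log(1/\eps)$ updates. Then
\begin{equation*}
c\min\Big\{\eps\sqrt N,\ \frac1{N\log^2(1/\eps)}\Big\}\le\rho^*\le C\min\Big\{\eps\sqrt{N\log(1/\eps)},\ \frac1N\Big\}.
\end{equation*}

(ii) Suppose that (A4) holds and fix a sufficiently large $K$. Let $\Gamma^*$ be the infimum of the $\Gamma$ for which one causal controller, for all $N$, tracks all $(N,\eps)$-trackable references within $K\eps$ using at most $\Gamma N$ updates. There is $c_K>0$ such that, for all sufficiently small $\eps$,
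\begin{equation*}
c_K\,\eps^{-1/2}\le\Gamma^*\le C\eps^{-1/2}\log^4(1/\eps).
\end{equation*}
\end{corollary}

\begin{IEEEproof}
In (i), the first upper bound is Theorem \ref{thm:upper}. The second follows from the classical chattering construction with a delay. Let $h=T/N$. By Carath\'eodory's theorem, the mean of $f(x_d(jh),v(\cdot))$ over $[jh,(j+1)h]$ is a convex combination of $n+1$ vectors $f(x_d(jh),w)$ with $w\in U$. Apply these inputs during the next period, for the corresponding fractions of time. Then $\int_0^t[f(x_d,u)-f(x_d,v)]$ telescopes, leaving $O(h)$ at the ends and $O(h^2)$ per period. Gronwall's inequality gives error $C/N$ with at most $(n+1)N$ updates.

For the lower bound in (i), an achievable $\rho$ either exceeds $c_0\min\{\eps\sqrt N,1/N\}$ or satisfies $c_0\sqrt{N/\rho}\le C_*N\log(1/\eps)$, by Theorem \ref{thm:lower}.

Part (ii) follows from Theorem \ref{thm:ball}, and from Theorem \ref{thm:lower} with $\rho=K\eps$ and a fixed integer $N\ge\max\{N_0,(K/c_0)^2\}$.
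\end{IEEEproof}

\begin{remark}
The controller \eqref{eq:pred}--\eqref{eq:trig} measures only $x$ and $x_d$, and uses neither $N$ nor $\gamma$. The controller of Theorem \ref{thm:ball} measures $v$ and serves to establish the optimal exponent. No lower bound on its individual inter-execution times is claimed.
\end{remark}

\section{Examples}
\label{sec:ex}

\textbf{Case I:} The plant simulated in \cite{tc} is $\dot x_1=x_2$, $\dot x_2=-x_2-x_1^3+u$. Its references there solve the plant equation with the bounded input $\dot x_{d,2}+x_{d,2}+x_{d,1}^3$. The feedback $\gamma(z,y,w)=w-z_1+(y_1+z_1)^3-y_1^3$ makes the error dynamics linear and Hurwitz. Thus (A1) and (A2) hold, with a quadratic $V$, for any $d$, $R$ and compact $U_0$, provided that $U$ is a sufficiently large interval. Theorem \ref{thm:upper} applies with no restriction on the jumps of the reference input.

\textbf{Case II:} Consider the planar plants
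\begin{equation*}
\dot x=-x+u,\quad \norm{u}\le1, \qquad\text{and}\qquad \dot x=-x+(u,\ u^2)^T,\quad |u|\le u_{\max},
\end{equation*}
with $U_0=U$ and $u_{\max}\ge1$. Both satisfy (A2), and (A1) with $V=\norm{z}^2$ and $\gamma=w$. The first satisfies (A4), so both parts of Corollary \ref{cor:price} apply. The second satisfies (A3) with $\omega(a)=a$ and $\nu=(2a,-1)^T$, because $2au-u^2\le a^2$. For this plant the lower bound comes from the input nonlinearity, and it holds for every fixed actuator range.

\textbf{Case III:} The exponent in Theorem \ref{thm:ball} does not extend to all convex input sets. Let $e_1,e_2,\ldots$ be dense in the unit circle, and consider $\dot x=-x+u$ in the plane with the Minkowski sum
\begin{equation*}
U=U_0=\sum_{j\ge1}2^{-j}[-e_j,e_j].
\end{equation*}
Take $x_0=0$, $d=1$ and $T=1$. Again (A1) and (A2) hold. We claim that for every $K\ge1$ there are $N$ and $c_K>0$ such that, for small $\eps$, any causal controller with error at most $\rho=K\eps$ on all $(N,\eps)$-trackable references makes at least $c_K/\eps$ updates on one of them. The periodic scheme in the proof of Corollary \ref{cor:price} attains error $\eps$ with $O(1/\eps)$ updates. So here event triggering gains at most a constant factor in the worst case, even on references that need boundedly many updates in hindsight.

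To prove the claim, fix an integer $k>320K^2$. The set $U$ has two opposite edges parallel to each $e_j$. We can therefore choose finitely many edges so that, for every vector $D$, one of their outer unit normals satisfies $\nu^TD\ge(1-1/k)\norm{D}$. Each chosen edge contains a segment $[w-\ell e,w+\ell e]$, where $\norm{e}=1$ and $\ell>0$ is common to all of them. Put $\eta=\eps/2$, $\tau=\eta/\ell$ and $P=\lfloor1/(2k\tau)\rfloor$.

Play $k$ rounds as in Theorem \ref{thm:lower}. At the start of a round select an edge for the current $D=x_d-x$, and let $v$ alternate between $w\pm\ell e$ on slots of length $\tau$. End the round when an inspection finds $|e^TD|\ge\eta/4$, or else quietly after $2P$ slots. Hold $v$ constant after the last round. The input equal to $w$ on paired slots and to $v$ elsewhere has at most $N=2k+1$ pieces. Its running integral is within $\eta$ of that of $v$, so it tracks within $2\eta=\eps$. Hence $\norm{D}\le\rho$.

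During a round, $\frac{\mathrm{d}}{\mathrm{d}t}\nu^TD\ge-\nu^TD$. After a round of duration $s$ starting from $D^0$, we thus have
\begin{equation*}
\norm{D}^2\ge\norm{D^0}^2-2(s+1/k)\rho^2+(e^TD)^2 .
\end{equation*}
Summing over the rounds, the number $j$ of rounds that are not quiet satisfies $j\eta^2/16\le5\rho^2$, that is, $j\le320K^2<k$. So some round is quiet. If $u$ were constant on one of its pairs of slots, the second difference of $e^TD$ would have magnitude at least $2\eta-2\rho\tau\ge\eta$. This is impossible when all three inspected values have magnitude below $\eta/4$. The round therefore contains at least $P=\lfloor\ell/(k\eps)\rfloor$ updates, which proves the claim.

\section{Conclusions}
\label{sec:conc}

We compared event triggered tracking with the best piecewise constant input in hindsight. Under exponential tracking and non-redundancy assumptions, a penalized Lyapunov rule matches the hindsight update rate $N$ at the cost of a factor $\sqrt N$ in accuracy, up to logarithmic factors. Under the curvature condition (A3), this rule or periodic chattering, whichever is more accurate, is optimal at that update rate up to logarithmic factors. If the accuracy must instead be preserved up to a constant, the optimal ratio of update counts is $\eps^{-1/2}$, up to logarithmic factors, under (A4). It can be as large as $1/\eps$ for other input sets.

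The lower bounds concern deterministic controllers, and the matching statements concern a fixed short horizon. It remains open to close the logarithmic gaps, to determine the full trade-off for errors between $\eps$ and $\eps\sqrt N$, and to find the optimal ratio for every plant satisfying (A3).

\begin{thebibliography}{99}
\bibitem{tabuada} P. Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol. 52, no. 9, pp. 1680--1685, 2007.
\bibitem{tc} P. Tallapragada and N. Chopra, ``On event triggered tracking for nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 9, 2013. arXiv:1301.0875.
\bibitem{postoyan} R. Postoyan, M. C. Bragagnolo, E. Galbrun, J. Daafouz, D. Ne\v{s}i\'c, and E. B. Castelan, ``Event-triggered tracking control of unicycle mobile robots,'' \emph{Automatica}, vol. 52, 2015.
\bibitem{rajan} A. Rajan and P. Tallapragada, ``Event-triggered parameterized control of nonlinear systems,'' arXiv:2402.16337, 2024.
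\bibitem{schaa} J. Schaa and T. Berger, ``Event-triggered funnel control for output reference tracking of unknown nonlinear systems,'' arXiv:2610.22153, 2026.
\bibitem{astrom} K. J. \AA str\"om and B. M. Bernhardsson, ``Comparison of Riemann and Lebesgue sampling for first order stochastic systems,'' in \emph{IEEE Conf. Decision and Control}, 2002.
\bibitem{khojasteh} M. J. Khojasteh, P. Tallapragada, J. Cort\'es, and M. Franceschetti, ``The value of timing information in event-triggered control,'' arXiv:1609.09594, 2016.
\bibitem{goel} G. Goel and B. Hassibi, ``Competitive control,'' arXiv:2107.13657, 2021.
\bibitem{yi} K. Yi and Q. Zhang, ``Multi-dimensional online tracking,'' in \emph{ACM-SIAM Symp. Discrete Algorithms}, 2009.
\bibitem{eppstein} D. Eppstein, M. T. Goodrich, and M. L\"offler, ``Tracking moving objects with few handovers,'' arXiv:1105.0392, 2011.
\bibitem{usami} H. Usami, ``The cost of missed states: Online tracking with current-observation resets,'' arXiv:2610.30505, 2026.
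\bibitem{ks} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{clss} F. H. Clarke, Y. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Autom. Control}, vol. 42, no. 10, 1997.
\bibitem{nagahara} M. Nagahara, D. E. Quevedo, and D. Ne\v{s}i\'c, ``Maximum hands-off control: A paradigm of control effort minimization,'' \emph{IEEE Trans. Autom. Control}, vol. 61, no. 3, 2016.
\bibitem{littlewood} J. E. Littlewood, \emph{A Mathematician's Miscellany}. Methuen, 1953.
\bibitem{spencer} J. Spencer, ``Balancing games,'' \emph{J. Combin. Theory Ser. B}, vol. 23, 1977.
\end{thebibliography}

\end{document}
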